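\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf Order-Optimal Margins for Control Barrier Functions with Input-Dependent Uncertainty and Slew Rate Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much slack a control barrier function (CBF) inequality needs when the model uncertainty depends on the control input and the slew rate of that input is limited. The state is measured without noise, the input lies in a compact convex subset of $\mathbb{R}^m$ with nonempty interior, and solutions do not escape in finite time. The uncertainty is locally Lipschitz, but need not be matched, small, or affine in the input. Let $q=1$ for input-affine uncertainty and $q=\max\{m,2\}$ in general. We construct estimator-based filters with slew rate $R\ge1$ that are safe if the actual system can satisfy the CBF inequality with a margin of order $LR^{-1/q}$ and starts with a clearance of that order. Here $L$ is a known bound that does not depend on the controller. Already for scalar systems, no deterministic causal controller can guarantee safety with a margin of smaller order. If the slew rate may be a nonincreasing function $\Rr(h)\ge1$ of the barrier value, then zero margin suffices from every state with $h>0$, without knowledge of any bound, provided that $\int_0^1\Rr(r)^{1/q}dr=\infty$. In the worst case, this condition is also necessary.
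\end{abstract}

\section{Introduction}\label{sec:intro}
Control barrier functions (CBFs) turn a state constraint into an inequality on the input, which can be enforced by a quadratic program (CBF-QP) \cite{ames}. The inequality involves the system model. Model errors can be covered by a worst-case bound \cite{jankovic} or, less conservatively, estimated by a disturbance observer \cite{dasmurray,alan,wangxu}.

Da\c{s}, Wei, and Burdick \cite[Thm.~2]{source} extended the observer approach to matched uncertainties $\Delta=\Delta f(x)+\Delta g(x)u$ that depend on the input. Da\c{s} and Burdick \cite{dasburdick} later treated unmatched uncertainties $\Delta(t,x,u)$. Both results tighten the CBF inequality by a margin computed from a known bound $\|\dot\Delta\|\le\delta_L$. However, $\dot\Delta$ contains $\dot u$, so this bound restricts the slew rate of the controller being designed. The results assume that a controller meets both this restriction and the tightened inequality. They do not say when such a controller exists.

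Other methods avoid a bound on $\dot\Delta$ by using different information. Ray \emph{et al.} \cite{ray} assume known singular vectors of the input matrix and bounds on its singular values. Lanza \emph{et al.} \cite{lanza1,lanza2} enforce funnel constraints for a positive definite input matrix. Ornik \emph{et al.} \cite{ornik} learn local control-affine dynamics from small input perturbations, and Capone \emph{et al.} \cite{capone} combine exploration with a Gaussian process model to obtain safety with high probability. Mesbah and Verginis \cite{mesbah} use known Lipschitz constants and require the barrier condition for every member of a learned inclusion. To our knowledge, the slew rate that safety requires under input-dependent uncertainty has not been determined.

We determine it for locally Lipschitz uncertainty, noise-free state measurements, and a compact convex input set in $\mathbb{R}^m$ with nonempty interior, assuming no finite escape. Let $q=1$ for input-affine uncertainty and $q=\max\{m,2\}$ in general.
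\begin{itemize}
\item With slew rate $R$ and a known open-loop bound $L$, a CBF margin and an initial clearance of order $LR^{-1/q}$ suffice for safety (Theorem~\ref{thm:margin}). No matching condition, known control direction, or bound on $\dot\Delta$ is assumed.
\item With a nonincreasing slew rate envelope $\Rr(h)\ge1$ such that $\int_0^1\Rr^{1/q}=\infty$, zero margin suffices from every state with $h>0$, and no bound needs to be known (Theorem~\ref{thm:zero}). Removing the known bounds was posed as future work in \cite{source}.
\item Neither the order of the margin nor the integral condition can be improved by a deterministic causal controller, even for scalar systems (Theorem~\ref{thm:lower}).
\end{itemize}

Several ingredients are classical. Method~1 combines the derivative-free estimator of \cite{source} with least squares with forgetting \cite{ioannou} and with small probing inputs, as in \cite{ornik}. Method~2 uses nonuniform covering \cite{evtushenko} along a space-filling curve \cite{strongin}; searching coarsely where the loss is large is also the principle of zooming in Lipschitz bandits \cite{kleinberg}. Gains that grow near the boundary come from funnel control \cite{funnel}, and our lower bound for $m\ge3$ uses a resisting oracle \cite{nemirovsky}.

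Section~\ref{sec:pre} gives the definitions and Section~\ref{sec:pro} poses the problem. The estimators are analyzed in Section~\ref{sec:ue}. Section~\ref{sec:main} contains the safety theorems and their converses, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}
\textit{Notation:} $\|\cdot\|$ is the Euclidean norm and $[a]_+=\max\{a,0\}$. Differential inequalities hold almost everywhere. The letters $c,C$ denote positive constants that depend only on the input set $U$ and the number $N$ of constraints. They may change from line to line.

The \textit{actual system} is
\begin{equation}\label{eq:sys}
\dot x=F(t,x,u)\triangleq\hat f(x)+\hat g(x)u+\Delta(t,x,u),
\end{equation}
where $x\in\mathbb{R}^n$ is measured, $(\hat f,\hat g)$ is a nominal model, possibly zero, and $\Delta$ is unknown. The input lies in a compact convex set $U\subset\mathbb{R}^m$ with nonempty interior and diameter $d$. After a translation, $U$ contains the ball of radius $r_U>0$ about the origin. A locally Lipschitz, possibly unsafe, nominal controller $\mathbf{k_d}(t,x)\in U$ is given.

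\subsection{Control Barrier Functions}
Let $h_1,\dots,h_N:\mathbb{R}^n\to\mathbb{R}$ have locally Lipschitz gradients. Define $h\triangleq\min_ih_i$ and the safe set $\C\triangleq\{x:h(x)\ge0\}$. For a given $\mu_h\ge0$, put
\begin{equation*}
\Psi_i(t,x,w)\triangleq\frac{\partial h_i}{\partial x}F(t,x,w)+\mu_hh_i(x),\quad
\Psi\triangleq\min_i\Psi_i .
\end{equation*}

\begin{definition}[Margin]\label{def:margin}
System \eqref{eq:sys} has \textit{margin} $\eta\ge0$ if $\max_{w\in U}\Psi(t,x,w)\ge\eta$ for all $t\ge0$ and $x\in\C$.
\end{definition}

Margin zero means that the CBF-QP written with the actual model is feasible, which is the usual hypothesis when the model is known \cite{ames}. Our controllers are not told which inputs are feasible.

Along a trajectory we abbreviate $\Psi(t,x(t),w)$ to $\Psi(t,w)$, and similarly for $\Psi_i$. At almost every time, $\dot h=\dot h_i$ for an index with $h_i=h$. Hence
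\begin{equation}\label{eq:hdot}
\dot h\ge-\mu_hh+\eta-\omega,\qquad
\omega(t)\triangleq[\eta-\Psi(t,u(t))]_+ .
\end{equation}
We call $\omega$ the \textit{deficit}.

\subsection{Model Uncertainty}
\begin{assumption}\label{as:1}
$F$ is locally Lipschitz in $(t,x,u)$, and no solution with a $U$-valued input escapes to infinity in finite time while remaining in $\C$.
\end{assumption}

The \textit{Lipschitz class} consists of all systems that satisfy Assumption~\ref{as:1}. The \textit{affine class} consists of those for which $\Delta$ is also affine in $u$, as in \cite{source}. We set
\begin{equation}\label{eq:q}
q\triangleq\begin{cases}1&\text{for the affine class,}\\
\max\{m,2\}&\text{for the Lipschitz class.}\end{cases}
\end{equation}

\begin{definition}[Variation Bound]\label{def:L}
A number $L>0$ is a \textit{variation bound} along a trajectory if $|\Psi_i(t,w)|\le L$ and
\begin{equation*}
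|\Psi_i(t,w)-\Psi_i(t',w')|\le L\big(|t-t'|+\|w-w'\|\big)
\end{equation*}
for all $i$, all times $t,t'$, and all $w,w'\in U$. The system has variation bound $L$ if this holds along every trajectory in $\C$.
\end{definition}

If $\C$ is compact and $F$ is bounded and Lipschitz on $[0,\infty)\times\C\times U$, such an $L$ can be computed from these two constants, $\mu_h$, and the $h_i$. Unlike $\delta_L$, it does not involve $\dot u$. Under Assumption~\ref{as:1} alone, each trajectory in $\C$ has a variation bound on every bounded time interval.

\subsection{Controllers with Limited Slew Rate}
A \textit{controller} is a deterministic map from locally Lipschitz curves $x(\cdot)$ to measurable $U$-valued inputs $u(\cdot)$ such that $u(t)$ depends only on $x|_{[0,t]}$. It may contain any estimator and any amount of memory.

The controller has \textit{slew rate} $R$ if $u$ is always $R$-Lipschitz. Given a nonincreasing $\Rr:(0,\infty)\to[1,\infty)$, it has \textit{envelope} $\Rr$ if $u$ is locally Lipschitz with $\|\dot u\|\le\Rr(h(x))$ on every interval on which $h(x)>0$. It is \textit{safe} for a system from $x_0$ if, on every interval $[0,T]$, the closed loop has exactly one solution with $x(0)=x_0$, and this solution lies in $\C$.

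\section{Problem Statement and Motivation}\label{sec:pro}
With gain $\lambda I$, the estimator of \cite{source} obeys $\dot{\hat\Delta}=\lambda(\Delta-\hat\Delta)$. Theorem~2 of that paper tightens the CBF inequality by
\begin{equation*}
\frac{\|\partial h/\partial x\|^2}{\sigma_V(\lambda-2\mu_h)}+\frac{\sigma_V\delta_L^2}{2\lambda}
\ \ge\ \sqrt2\,\Big\|\frac{\partial h}{\partial x}\Big\|\frac{\delta_L}{\lambda},
\end{equation*}
where $\sigma_V>0$ and $\lambda>2\mu_h$. A large gain appears to make this term small. For input-dependent uncertainty it need not.

\begin{example}
Let the nominal model be $\dot x=u$ and the actual system $\dot x=a+bu$, so that $\Delta=a+(b-1)u$. Apply the compensation $u=\tilde u-\hat\Delta$ of \cite{source} with constant $\tilde u$. The error $\tilde\Delta=\Delta-\hat\Delta$ satisfies
\begin{equation*}
\dot\Delta=-\lambda(b-1)\tilde\Delta,\qquad
\dot{\tilde\Delta}=-\lambda b\tilde\Delta .
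\end{equation*}
Thus $\delta_L/\lambda\ge|b-1|\,|\tilde\Delta(0)|$ for every gain. If $b<0$, the error grows exponentially.
\end{example}

Limiting the slew rate restores a bound on $\dot\Delta$, but the input may then be too slow to find and follow the values that satisfy the CBF inequality. We therefore ask for the smallest margin at which a controller with slew rate $R$ can guarantee safety, and for the envelopes that allow margin zero.

\section{Uncertainty Estimators}\label{sec:ue}
Both estimators target $\Psi_i$, which differs from the projected uncertainty $\frac{\partial h_i}{\partial x}\Delta$ by a known function. Neither uses $\dot x$.

\subsection{Input-Affine Uncertainty}
In the affine class, $\Psi_i(t,w)=\theta_i(t)^T\varphi(w)$ with $\varphi(w)\triangleq[1,\ w^T]^T$. Let $T_p\triangleq r_U/(8d\sqrt m)<1$, and define the probing signal $p(\tau)\in U$ by
\begin{equation*}
p_l(\tau)\triangleq\frac{r_U}{\sqrt m}\sin\frac{2\pi l\tau}{T_p},\qquad l=1,\dots,m .
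\end{equation*}
Put $c_U\triangleq2d+\max_\tau\|dp/d\tau\|$. The available rate $R(t)\ge1$ is piecewise constant, with finitely many jumps on compact intervals. Given a measurable command $\mathbf{k}(t)\in U$, we generate the input by
\begin{equation}\label{eq:input}
\begin{aligned}
u&=(1-\rho)v+\rho\,p(\tau),&\quad \dot v&=\nu(\mathbf{k}-v),\\
\dot\rho&=\nu\big(\tfrac1{4R}-\rho\big),& \dot\tau&=\lambda,
\end{aligned}
\end{equation}
where $\nu\triangleq R/c_U$, $\lambda\triangleq\nu/\rho$, $v(0)\in U$, $\rho(0)=1/(4R(0))$, and $\tau(0)=0$. With $\varphi=\varphi(u)$, the estimator is
\begin{equation}\label{eq:est}
\begin{aligned}
\hat\theta_i&=P^{-1}Y_i,\qquad Y_i=\lambda\varphi h_i-\xi_i,\\
\dot\xi_i&=\lambda(Y_i-\mu_hh_i\varphi)+h_i\tfrac{d}{dt}(\lambda\varphi),\\
\dot P&=\lambda(\varphi\varphi^T-P),
\end{aligned}
\end{equation}
with $Y_i(0)=0$ and $P(0)=\rho(0)^2I$. The derivative of $\lambda\varphi$ is available from \eqref{eq:input}. When $R$ jumps, $\xi_i$ is reset so that $Y_i$ is continuous.

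The first lemma shows that no command can cancel the excitation.

\begin{lemma}\label{lem:pe}
For every $U$-valued command, we have $u\in U$, $\|\dot u\|\le R$, and $c\rho^2I\preceq P\preceq CI$.
\end{lemma}
\begin{proof}
The state $v$ is an average of points of $U$, and $0<\rho\le1/4$. Hence $u\in U$ and $P\preceq(1+d^2)I$. Denote $d/d\tau$ by a prime. Then $\|v'\|\le\rho d$ and $|\rho'|\le\rho/4$. It follows that $\|u'\|\le c_U\rho$, so $\|\dot u\|\le\lambda c_U\rho=R$.

Fix $\tau_1\ge T_p$, and let $\rho_1,v_1$ be the values of $\rho,v$ at $\tau_1$. On the window $[\tau_1-T_p,\tau_1]$ we have $\rho\le\frac43\rho_1$ and
\begin{align*}
u&=(1-\rho_1)v_1+\rho_1p+\chi,\\
\chi&\triangleq(1-\rho)(v-v_1)+(\rho-\rho_1)(p-v_1).
\end{align*}
Therefore $\|\chi\|\le\frac53\rho_1dT_p\le\rho_1r_U/(4\sqrt m)$.

For $\zeta=(\zeta_0,\zeta_1)\in\mathbb{R}\times\mathbb{R}^m$, let $A$ be the root mean square of $\zeta^T\varphi$ over the window. Over a period, $p$ has mean zero and covariance $r_U^2I/(2m)$. The triangle inequality gives
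\begin{equation*}
A\ge\Big(\frac1{\sqrt2}-\frac14\Big)\frac{r_U\rho_1}{\sqrt m}\|\zeta_1\|,
\qquad|\zeta_0|\le A+d\|\zeta_1\| .
\end{equation*}
Thus $A\ge c\rho_1\|\zeta\|$. Since $P'=\varphi\varphi^T-P$, at $\tau_1$ we obtain $\zeta^TP\zeta\ge\mathrm{e}^{-1}T_pA^2\ge c\rho_1^2\|\zeta\|^2$. For $\tau_1<T_p$, the bound follows from $P\succeq\mathrm{e}^{-1}\rho(0)^2I$ and $\rho(0)\ge\frac34\rho_1$.
\end{proof}

\begin{lemma}\label{lem:err}
Consider a trajectory of a system in the affine class with variation bound $L$. The estimation error $e\triangleq\max_i\max_{w\in U}|(\theta_i-\hat\theta_i)^T\varphi(w)|$ satisfies, for $t_0\le t_1$,
\begin{equation*}
\int_{t_0}^{t_1}\nu e\,dt\le CL(1+t_1-t_0).
\end{equation*}
\end{lemma}
\begin{proof}
Evaluating $\Psi_i$ at the origin and at $r_U$ times the coordinate vectors shows that $\|\theta_i\|,\|\dot\theta_i\|\le CL$. Since $\dot h_i+\mu_hh_i=\varphi^T\theta_i$, \eqref{eq:est} gives $\dot Y_i=\lambda(\varphi\varphi^T\theta_i-Y_i)$. Let $\tilde\theta_i=\theta_i-\hat\theta_i$ and $E_i=P\tilde\theta_i=P\theta_i-Y_i$. Then $\dot E_i=P\dot\theta_i-\lambda E_i$, and $V_i\triangleq(E_i^TP^{-1}E_i)^{1/2}$ satisfies
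\begin{align*}
\tfrac{d}{dt}V_i^2&=2\tilde\theta_i^TP\dot\theta_i-\lambda V_i^2-\lambda(\varphi^T\tilde\theta_i)^2\\
&\le CLV_i-\lambda V_i^2 .
\end{align*}
The locally Lipschitz function $V=\max_iV_i$ therefore obeys
\begin{equation}\label{eq:V}
\dot V\le-\tfrac12\lambda V+CL .
\end{equation}
As $V(0)\le CL$ and $\lambda\ge4/c_U$, we have $V\le CL$ at all times. Integrating \eqref{eq:V} gives $\int_{t_0}^{t_1}\lambda V\,dt\le CL(1+t_1-t_0)$. Finally, $e\le CV/\rho$ by Lemma~\ref{lem:pe}, so $\nu e\le C\lambda V$.
\end{proof}

\subsection{Lipschitz Uncertainty}
Without the affine structure, local measurements do not locate the safe inputs, and $U$ must be searched. We use the following fact \cite{strongin}: there is a map of $[0,1]$ onto $[0,1]^m$ that is H\"older continuous with exponent $1/m$. Scale the cube to contain $U$ and compose with the Euclidean projection onto $U$. Since $q=\max\{m,2\}\ge m$, this gives a surjection $H:[0,1]\to U$ with
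\begin{equation}\label{eq:H}
\|H(s)-H(s')\|\le c_H|s-s'|^{1/q},
\end{equation}
where $c_H\ge d$ depends only on $U$.

Fix $R\ge1$, $\hat L>0$, and $\eta\ge0$, and put
\begin{equation*}
\eps\triangleq c_HR^{-1/q}.
\end{equation*}
A \textit{sweep} starts from any input with $s_0=0$. It repeats the following steps for $k=0,1,\dots$, and it ends after time $\eps$, whichever step is running.
\begin{enumerate}
\item Move $u$ at speed $R$ along the segment to $w_k=H(s_k)$.
\item Keep $u=w_k$ on an interval $[a,b]$ of length $\eps/R$, and compute
\begin{equation*}
\hat\Psi_k=\min_i\frac{h_i(x(b))-h_i(x(a))+\mu_h\int_a^bh_i\,dt}{b-a}
\end{equation*}
and $y_k=(\eta-\hat\Psi_k)/\hat L$.
\item If $y_k\le2\eps$, \textit{accept} $w_k$ and keep it until the sweep ends. Otherwise \textit{reject} it and set
\begin{equation}\label{eq:step}
s_{k+1}=\min\big\{1,\ s_k+(y_k/(2c_H))^q\big\}.
\end{equation}
\end{enumerate}
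A large deficit thus rules out a long piece of the curve, which the input bypasses along a chord.

\begin{lemma}\label{lem:sweep}
Let $[t_0,t_1]$ be a sweep or an initial part of one. Suppose that $\hat L$ is a variation bound on $[t_0,t_1]$ and that $\max_{w\in U}\Psi(t_0,w)\ge\eta$. Then
\begin{equation*}
\int_{t_0}^{t_1}\omega\,dt\le15\hat L\eps^2 .
\end{equation*}
\end{lemma}
\begin{proof}
The $i$th quotient in Step~2 is the average of $\Psi_i(\cdot,w_k)$ over $[a,b]$. Hence every completed measurement satisfies, for all $t\in[t_0,t_1]$ and $w\in U$,
\begin{equation}\label{eq:meas}
|\eta-\Psi(t,w)-\hat Ly_k|\le\hat L\big(\eps+\|w-w_k\|\big).
\end{equation}
Choose $s^*$ with $\Psi(t_0,H(s^*))\ge\eta$. If $w_k$ is rejected and $s\in[s_k,s_{k+1}]$, then $\|H(s)-w_k\|\le y_k/2$ by \eqref{eq:H}. So \eqref{eq:meas} gives
\begin{equation*}
\eta-\Psi(t_0,H(s))\ge\hat L(y_k/2-\eps)>0 .
\end{equation*}
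By induction $s_{k+1}<s^*\le1$. No step \eqref{eq:step} is truncated, and
\begin{equation}\label{eq:sum}
\sum_{k\ \mathrm{rejected}}y_k^q\le(2c_H)^q .
\end{equation}

We split the integral into three parts. The first move and measurement take time at most $(d+\eps)/R$. Comparison with $H(s^*)$ gives $\omega\le\hat L(d+\eps)$. Since $d,\eps\le c_H$ and $q\ge2$, this part contributes at most $4\hat Lc_H^2/R\le4\hat L\eps^2$.

The move and measurement that follow a rejection of $w_k$ take time at most $(y_k/2+\eps)/R\le y_k/R$. During this time $\omega\le2\hat Ly_k$ by \eqref{eq:meas}. Using $y_k>2\eps$, $q\ge2$, and \eqref{eq:sum}, these parts contribute at most
\begin{equation*}
\frac{2\hat L}{R}\sum_{k\ \mathrm{rejected}}y_k^2
\le\frac{2\hat L}{R}(2\eps)^{2-q}(2c_H)^q=8\hat L\eps^2 .
\end{equation*}

After an acceptance, \eqref{eq:meas} gives $\omega\le3\hat L\eps$ for a time at most $\eps$. Adding the three contributions proves the lemma.
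\end{proof}

\section{Main Results}\label{sec:main}
We now turn each estimator into a safety filter with parameters $R$, $\hat L$, and $\eta$.

\subsection{Method 1}
For the affine class, we use \eqref{eq:input}--\eqref{eq:est} with the command
\begin{equation}\label{eq:qp}
\mathbf{k}=\argmin_{w\in U}\ \|w-\mathbf{k_d}\|^2
+\frac{\nu^2}{\hat L^2}\sum_{i=1}^N\big[\eta-\hat\theta_i^T\varphi(w)\big]_+^2 .
\end{equation}
This is a CBF-QP with penalized slack variables, so it is always feasible. Its objective is strongly convex, with a gradient that is locally Lipschitz in the data. The minimizer is therefore locally Lipschitz, and closed-loop solutions are unique. On a bounded interval on which $R$ and $x$ are bounded, $\rho$ is bounded away from zero, $P$ is uniformly positive definite by Lemma~\ref{lem:pe}, and $Y_i$ solves a linear equation with bounded coefficients. Thus the controller states cannot cause the solution to end.

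\begin{lemma}\label{lem:aff}
Consider a system in the affine class with margin $\eta$. Along a closed-loop trajectory in $\C$ with variation bound $L$, Method~1 satisfies
\begin{equation*}
\int_{t_0}^{t_1}R\,\omega\,dt\le C(L+\hat L)(1+t_1-t_0).
\end{equation*}
\end{lemma}
\begin{proof}
Compare the objective of \eqref{eq:qp} at $\mathbf{k}$ with its value at an input $w^*$ with $\Psi(t,w^*)\ge\eta$. This gives $[\eta-\hat\theta_i^T\varphi(\mathbf{k})]_+\le\sqrt Ne+d\hat L/\nu$, and hence
\begin{equation*}
\eta-\Psi_i(t,\mathbf{k})\le(1+\sqrt N)e+d\hat L/\nu .
\end{equation*}
Let $D_i=[\eta-\Psi_i(t,v)]_+$. Comparison with $w^*$ gives $D_i\le Ld$. Since $\Psi_i$ is affine in the input, wherever $D_i>0$ we have
\begin{align*}
\dot D_i&\le L-\nu\big(\Psi_i(t,\mathbf{k})-\Psi_i(t,v)\big)\\
&\le-\nu D_i+C(\nu e+L+\hat L).
\end{align*}
The last bound also holds almost everywhere on $\{D_i=0\}$, where $\dot D_i=0$. Integration and Lemma~\ref{lem:err} yield
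\begin{equation*}
\int_{t_0}^{t_1}\nu D_i\,dt\le C(L+\hat L)(1+t_1-t_0).
\end{equation*}
By \eqref{eq:input}, $\int_{t_0}^{t_1}\nu\rho\,dt\le\frac14+(t_1-t_0)/(4c_U)$. The claim follows from $\omega\le\sum_iD_i+Ld\rho$ and $R=c_U\nu$.
\end{proof}

\subsection{Method 2}
For the Lipschitz class, put $\bar h\triangleq16\hat L\eps^2$. A sweep starts whenever $h(x)\le\bar h$ and no sweep is running. At all other times the input follows the nominal controller through
\begin{equation}\label{eq:nom}
\dot u=(R/d)(\mathbf{k_d}-u),\qquad u(0)\in U .
\end{equation}
Thus $u\in U$ and $\|\dot u\|\le R$. Sweeps and completed measurements have fixed positive lengths, so switching times do not accumulate, and closed-loop solutions are unique.

\subsection{Safety Guarantees}
\begin{theorem}\label{thm:margin}
Consider the affine or the Lipschitz class, with $q$ given by \eqref{eq:q}. There is a constant $C_1$, depending only on $U$, $N$, and $\mu_h$, with the following property. Let $R\ge1$, $L>0$, and
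\begin{equation}\label{eq:cond}
\eta\ge C_1LR^{-1/q},\qquad h(x_0)\ge C_1LR^{-1/q}.
\end{equation}
Then the corresponding method, run with $\hat L=L$, has slew rate $R$ and is safe from $x_0$ for every system in the class with margin $\eta$ and variation bound $L$.
\end{theorem}
\begin{proof}
It suffices to bound $h$ from below by a positive constant for as long as the trajectory lies in $\C$. Assumption~\ref{as:1} then gives global existence.

\textit{Affine class.} Lemma~\ref{lem:aff} gives $\int_{t_0}^{t_1}\omega\,dt\le B(1+t_1-t_0)$ with $B=CL/R$. Choose $C_1$ so that \eqref{eq:cond} implies $h(x_0)\ge2B$ and $\eta\ge(1+2\mu_h)B$. If $h<2B$ at time $t_1$, let $t_0$ be the last earlier time with $h=2B$. By \eqref{eq:hdot},
\begin{equation*}
h(x(t_1))\ge B+(\eta-2\mu_hB-B)(t_1-t_0)\ge B .
\end{equation*}

\textit{Lipschitz class.} Since $\eps\le c_H$, we can choose $C_1$ so that \eqref{eq:cond} implies $h(x_0)\ge\bar h$ and
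\begin{equation*}
\eta-\mu_h\bar h\ge15L\eps(1+\mu_h\eps).
\end{equation*}
Suppose that a sweep starts at $t_0$ with $h=\bar h$. During the sweep, \eqref{eq:hdot} and Lemma~\ref{lem:sweep} give
\begin{equation*}
h(x(t))\ge\bar h-15L\eps^2+(\eta-\mu_h\bar h)\int_0^{t-t_0}\mathrm{e}^{-\mu_hs}ds .
\end{equation*}
Hence $h\ge L\eps^2$ throughout. At $t=t_0+\eps$ the integral is at least $\eps/(1+\mu_h\eps)$, so the sweep ends with $h\ge\bar h$. By induction, every sweep starts with $h=\bar h$. Between sweeps, $h>\bar h$.
\end{proof}

If the input may move faster near the boundary, both the margin and the knowledge of $L$ can be dropped.

\begin{theorem}\label{thm:zero}
Consider the affine or the Lipschitz class, and let $\Rr:(0,\infty)\to[1,\infty)$ be nonincreasing with
\begin{equation}\label{eq:int}
\int_0^1\Rr(r)^{1/q}\,dr=\infty .
\end{equation}
Then one controller with envelope $\Rr$, constructed from $h_1,\dots,h_N$, $\mu_h$, $U$, $\Rr$, and $\mathbf{k_d}$ alone, is safe for every system in the class with margin zero, from every $x_0$ with $h(x_0)>0$. Moreover, $h(x(t))>0$ for all $t\ge0$.
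\end{theorem}
\begin{proof}
Fix any $r_0>0$ and put $r_j=2^{-j}r_0$. The controller works in stages. Stage $0$ lasts while $h>r_1$ and uses the rate $R_0=1$. Stage $j\ge1$ lasts while $r_{j+1}<h<r_{j-1}$ and uses $R_j=\Rr(r_{j-1})\le\Rr(h)$. When stage $j$ ends at $h=r_{j\pm1}$, stage $j\pm1$ begins. The initial stage is the one of least index whose range contains $h(x_0)$. If $h$ ever reaches zero, the input is set to a constant from then on.

Let $a_j=r_jR_j^{1/q}$. The integral of $\Rr^{1/q}$ over $[2r_j,4r_j]$ is at most $2a_j$ for $j\ge1$, so $\sum_ja_j=\infty$. Put $L_j=1+a_1+\dots+a_j$. Then
\begin{equation}\label{eq:dini}
L_j\to\infty,\qquad\sum_ja_j/L_j=\infty,
\end{equation}
because $\sum_{J<j\le J'}a_j/L_j\ge1-L_J/L_{J'}$, which tends to one as $J'\to\infty$.

For the affine class, run Method~1 with $\eta=0$, $\hat L=1$, and $R(t)=R_j$ in stage $j$. The estimator is not restarted between stages. For the Lipschitz class, use \eqref{eq:nom} in stage $0$. In stage $j\ge1$, run consecutive sweeps with $(R,\hat L,\eta)=(R_j,L_j,0)$, and abandon the current sweep when the stage ends. Both controllers have envelope $\Rr$.

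Let $[0,t^*)$ be the maximal interval on which the solution exists and $h>0$. Suppose that $t^*<\infty$. By Assumption~\ref{as:1}, $x$ is bounded on this interval, $h$ is Lipschitz in time, and some variation bound $L$ holds. If $h$ had a positive limit at $t^*$, only finitely many stages would occur and the solution could be continued. Hence $h\to0$.

For each large $j$ there is therefore an interval $I_j$, spent in stage $j$, on which $h$ goes from $r_j$ to $r_{j+1}$. These intervals do not overlap, so $\sum_j|I_j|\le t^*$. By \eqref{eq:hdot}, $r_j/2\le2\mu_hr_j|I_j|+\int_{I_j}\omega\,dt$. Since $|I_j|\to0$,
\begin{equation}\label{eq:drop}
\int_{I_j}\omega\,dt\ge r_j/4\qquad\text{for all large }j .
\end{equation}

In the affine class, multiplying \eqref{eq:drop} by $R_j$ and summing gives $\int_0^{t^*}R\,\omega\,dt=\infty$. This contradicts Lemma~\ref{lem:aff}.

In the Lipschitz class, $L_j\ge L$ for large $j$. Let $\eps_j=c_HR_j^{-1/q}$ and $b_j=L_j\eps_j$. The interval $I_j$ consists of at most $1+|I_j|/\eps_j$ sweeps. Lemma~\ref{lem:sweep}, \eqref{eq:drop}, and $L_j\ge1$ give $r_j\le60(b_j^2+b_j|I_j|)$. It follows that
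\begin{equation*}
r_j/b_j\le60\big(\sqrt{r_j}+|I_j|\big);
\end{equation*}
this is immediate if $b_j\ge\sqrt{r_j}$, and otherwise we divide the previous inequality by $b_j$. The right-hand side is summable, while $r_j/b_j=a_j/(c_HL_j)$. This contradicts \eqref{eq:dini}.
\end{proof}

Both theorems extend to high-order CBFs \cite{xiao} when the uncertainty does not enter before the input, which is the high-order setting of \cite{source}.

\begin{corollary}\label{cor:ho}
Let $\phi_0,\dots,\phi_l$ be known functions of $x$ with locally Lipschitz gradients. Suppose that, along \eqref{eq:sys} and for every input, $\dot\phi_{i-1}=\phi_i-\alpha_i(\phi_{i-1})$ for $1\le i\le l$, where $\alpha_i:\mathbb{R}\to\mathbb{R}$ is locally Lipschitz and $\alpha_i(0)=0$. Let $x_0\in\mathcal{S}\triangleq\bigcap_i\{\phi_i\ge0\}$. Then Theorems~\ref{thm:margin} and~\ref{thm:zero} hold for $h=\phi_l$ with the margin and the variation bound required only on $\mathcal{S}$, and $x(t)\in\mathcal{S}$ for all $t\ge0$.
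\end{corollary}
\begin{proof}
As long as $\phi_l\ge0$, scalar comparison gives $\phi_{l-1}\ge0,\dots,\phi_0\ge0$ in turn. Both proofs use the margin and the variation bound only along this part of the trajectory.
\end{proof}

\subsection{Optimality}
The next theorem applies to all controllers in the sense of Section~\ref{sec:pre}, whatever estimator they contain.

\begin{theorem}\label{thm:lower}
Consider the affine or the Lipschitz class with $n=N=1$ and $h(x)=x$. Let $U$, $\mu_h\ge0$, and $x_0>0$ be arbitrary.
\begin{enumerate}
\item[(a)] There is $c_1>0$, depending only on $U$, such that the following holds for all $R\ge1$, $L>0$, and $0\le\eta\le c_1LR^{-1/q}$. No controller with slew rate $R$ is safe from $x_0$ for all systems in the class with margin $\eta$ and variation bound $L$.
\item[(b)] If the integral in \eqref{eq:int} is finite, no controller with envelope $\Rr$ is safe from $x_0$ for all systems in the class with margin zero.
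\end{enumerate}
\end{theorem}

We build the uncertainty from blocks. Let $\ell$ be an affine function with $\ell(U)=[-1,1]$ and Lipschitz constant $c_\ell$. A \textit{block} is an interval $J=[t_0,t_0+T]$ with $T\le1$. On it, let $\beta(t)=\min\{t-t_0,\ t_0+T-t\}$, so that $\int_J\beta\,dt=T^2/4$, and define
\begin{equation}\label{eq:G}
G(t,w)=\begin{cases}
-\beta(t)(1+\sigma\ell(w)),&q=1,\\
\ell(w)^2-1-\beta(t)(1+\sigma\ell(w)),&q=2,\\
-\min\{\beta(t),\|w-z\|\},&q\ge3.
\end{cases}
\end{equation}
The parameter of the block is $\sigma\in\{-1,1\}$ or $z\in U$. Outside the blocks we use \eqref{eq:G} with $\beta=0$, which does not depend on the parameter. For any family of nonoverlapping blocks,
\begin{equation*}
\max_{w\in U}G(t,w)=0\qquad\text{for all }t,
\end{equation*}
and both $|G|$ and the Lipschitz constant of $G$ are bounded by a number $c_G\ge1$ that depends only on $U$. For $q=1$, $G$ is affine in $w$.

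\begin{lemma}\label{lem:block}
There is $c_0\in(0,1]$, depending only on $U$, with the following property. Let $R\ge1$ and $T\le c_0R^{-1/q}$, and let $u:J\to U$ be $R$-Lipschitz.
\begin{enumerate}
\item[(i)] If $q\le2$ and $\sigma\ell(u(t_0))\ge0$, then $\int_JG(t,u(t))\,dt\le-T^2/8$.
\item[(ii)] If $q\ge3$, there is $z\in U$ for which $G(t,u(t))=-\beta(t)$ on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $q=1$, take $c_0\le1/(2c_\ell)$. Then $\sigma\ell(u)\ge-1/2$ on $J$, so $G\le-\beta/2$.

For $q=2$, take $c_0^2\le1/c_\ell$. If $\sigma\ell(u)\ge0$ on $J$, then $G\le-\beta$. Otherwise $\ell(u)$ vanishes somewhere in $J$. Then $|\ell(u)|\le1/2$ on a subinterval of length
\begin{equation*}
\min\{T/2,\ 1/(2c_\ell R)\}\ge T^2/2 .
\end{equation*}
There $G\le-3/4$, and elsewhere $G\le0$.

For $q=m\ge3$, divide $J$ into $\lceil R\rceil\le2R$ equal parts. On each part $u$ stays in a ball of radius $T$. The $T$-neighborhood of $u(J)$ is thus covered by at most $2R$ balls of radius $2T$, of total volume at most $CRT^m\le Cc_0^m$. For small $c_0$ this is less than the volume of $U$. So some $z\in U$ satisfies $\|u(t)-z\|\ge T\ge\beta(t)$ on $J$.
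\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that a safe controller exists. We use the systems
\begin{equation}\label{eq:bad}
\text{(a)}\ \ \dot x=-\mu_hx+\eta+\kappa G(t,u),\quad
\text{(b)}\ \ \dot x=G(t,u),
\end{equation}
with $\kappa=L/(2c_G)$, and append blocks consecutively from time zero. By causality and uniqueness, appending a block does not change the solution before it.

The parameter of a new block is chosen as follows. For $q\le2$, choose $\sigma$ with $\sigma\ell(u(t_0))\ge0$. For $q\ge3$, extend the existing solution over $J$ by solving \eqref{eq:bad} with $-\beta(t)$ in place of $G$, and call the extension $\bar x$. Let $\bar u$ be the controller's response to $\bar x$. If $\bar u$ is $R$-Lipschitz on $J$, choose $z$ by Lemma~\ref{lem:block}(ii). Then $(\bar x,\bar u)$ solves the closed loop with the new block, so it is the unique solution. In every case, if $T\le c_0R^{-1/q}$ and the input is $R$-Lipschitz on $J$, we obtain
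\begin{equation}\label{eq:loss}
\int_JG(t,u(t))\,dt\le-T^2/8 .
\end{equation}

(a) Take $T=c_0R^{-1/q}$ and $c_1=c_0/(32c_G)$, so that $\eta\le\kappa T/16$. Here $\Psi=\eta+\kappa G$, so the system has margin $\eta$ and variation bound $L$. Since $x\ge0$ by safety, \eqref{eq:loss} shows that each block changes $x$ by at most
\begin{equation*}
\eta T-\kappa T^2/8\le-\kappa T^2/16 .
\end{equation*}
After finitely many blocks $x<0$, a contradiction.

(b) The system has margin zero, and $x$ is nonincreasing. If block $k$ starts at $x_k>0$, give it the length $T_k=T(x_k)$, where
\begin{equation*}
T(r)\triangleq\min\big\{c_0\Rr(r/2)^{-1/q},\ \sqrt r\big\}
\end{equation*}
is positive and nondecreasing. We use $R=\Rr(x_k/2)$. For $q\ge3$ we have $\bar x\ge x_k-T_k^2/4>x_k/2$, so $\bar u$ is $R$-Lipschitz as required. For $q\le2$, either $x\ge x_k/2$ throughout the block and \eqref{eq:loss} applies, or $x_{k+1}<x_k/2$. In all cases,
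\begin{equation}\label{eq:rec}
x_{k+1}\le x_k-T_k^2/8 .
\end{equation}
Hence either some $x_k$ is zero, and we stop, or $x_k\to0$.

Let $r=2^{-j}x_0$, and consider the blocks that start in $(r/2,r]$. All but the last also end in this interval. By \eqref{eq:rec}, each has length at most $8(x_k-x_{k+1})/T(r/2)$, and the last has length at most $\sqrt r$. Their total length is therefore at most
\begin{equation*}
\frac{4r}{T(r/2)}+\sqrt r\le\frac{4r}{c_0}\Rr(r/4)^{1/q}+7\sqrt r .
\end{equation*}
Since $r\Rr(r/4)^{1/q}\le8\int_{r/8}^{r/4}\Rr^{1/q}$, the sum over $j\ge0$ is finite. The blocks thus fill a bounded interval $[0,t^*]$, and $x(t^*)=0$.

Finally, append a block of length one at $t^*$ in two ways, using the two signs $\sigma$ or two distinct points $z$. Both systems belong to the class and have margin zero. As $G\le0$, safety forces $x\equiv0$ on this block for both. The controller then sees the same curve and applies the same input, which must make both versions of $G$ vanish almost everywhere on the block. This is impossible, because their zero sets in $U$ are disjoint whenever $\beta(t)>0$.
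\end{proof}

\subsection{Discussion}
Theorems~\ref{thm:margin}--\ref{thm:lower} give the following worst-case requirements, where the margin is stated for large $R$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Dependence on $u$&Least margin&Zero margin iff\\
\hline
Affine&$\Theta(LR^{-1})$&$\int_0^1\Rr=\infty$\\
Lipschitz, $m\le2$&$\Theta(LR^{-1/2})$&$\int_0^1\Rr^{1/2}=\infty$\\
Lipschitz, $m\ge3$&$\Theta(LR^{-1/m})$&$\int_0^1\Rr^{1/m}=\infty$\\
\hline
\end{tabular}
\end{center}
For instance, $\Rr(r)=1+r^{-\gamma}$ with $\gamma\ge0$ allows zero margin exactly when $\gamma\ge q$. No bounded envelope does. The counterexamples are time-varying, but become time-invariant when a clock is appended to the state.

The exponents have different causes. The second line of \eqref{eq:G} forces the input either to stay at a deteriorating value or to cross unsafe values. It works for every $m$, so a quadratic nonlinearity already costs a margin of order $LR^{-1/2}$. The third line hides the safe inputs where the controller has no time to look.

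This also shows when better estimation could help. Suppose that the controller is told the function $\Delta(t,\cdot,\cdot)$ at each time $t$. The proof of Theorem~\ref{thm:lower}(a) for $q\le2$ still applies, since $\sigma$ is chosen after $u(t_0)$. Such a controller can replace a sweep by a straight move to a maximizer of $\Psi(t_0,\cdot)$. With $\eps=R^{-1/2}$, the integrated deficit is at most $Ld(d+\eps)/R+L\eps^2\le CL\eps^2$, and the proof of Theorem~\ref{thm:margin} gives a margin of order $LR^{-1/2}$. Having to estimate $\Delta$ therefore changes the order of the margin only in the Lipschitz class with $m\ge3$.

Compared with \cite[Thm.~2]{source}, Theorem~\ref{thm:zero} removes the matching condition, the affine form of $\Delta$, the closed-loop bound on $\dot\Delta$, the knowledge of any uncertainty bound, and the margin. In exchange, it uses a different controller, which probes the system. It also needs a compact convex $U$, locally Lipschitz barrier gradients, and $h(x_0)>0$. The proof in \cite{source} needs an initial clearance as well, namely $h(x_0)\ge\sigma_V\|\Delta(0)-\hat\Delta(0)\|^2/2$; see \cite[Remark~6]{dasburdick}.

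\section{Conclusions and Future Work}\label{sec:con}
For locally Lipschitz, input-dependent uncertainty and noise-free state measurements, we found the worst-case order of the CBF margin that a slew rate limit requires, and an exact integral condition for safety at zero margin. Two estimator-based filters attain these limits.

Our constants are not matched, the lower bounds concern deterministic controllers, and the filters have not been tested in simulation or on hardware. Measurement noise is the main open issue, because both estimators use short time windows. It also remains to find the exponent for smooth non-affine uncertainty with $m\ge3$, and to extend Corollary~\ref{cor:ho} to uncertainty that enters before the input.

\end{document}
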